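# Power-law gradient variances in quantum tensor networks with shared gates

Claude

*Autonomous unpublished manuscript*

## Abstract

In quantum tensor networks with independent random gates, the variance of a gradient at the canonical centre is exponentially small in the distance to the observable. We ask what replaces this law when one Haar-random isometry is repeated throughout the network and only the centre is drawn independently. We fix the bond dimension $\chi\ge2$ and the physical dimension $d\ge2$, and consider single-site observables.

For matrix product states the variance at distance $r$ is $\Theta(r^{-2(d-1)})$ if $\chi=2$ and $\Theta(r^{-2(d-1)(\chi-1)}\log r)$ if $\chi\ge3$. For a binary tree with $N$ sites of dimension $\chi$, and the observable summed over all sites, it grows as $\Theta(N^2/(\log N)^{2\chi(\chi-1)})$. For the binary MERA we prove a lower bound of the same form with a larger exponent.

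Our main tool is the lower tail of the spectral gap of a Haar-random quantum channel, which we determine up to constants in every fixed dimension. The power laws come from rare gates: for almost every gate, the matrix product state gradient still decays exponentially.

## 1 Introduction

Variational quantum algorithms estimate gradients from a finite number of measurements. They stall on barren plateaus, where gradients at random parameters are exponentially small [1]. Circuits modelled on tensor networks are among the few for which this effect can be analysed exactly.

Building on Zhao and Gao [2], Cervero Martín, Plekhanov and Lubasch [3] studied quantum matrix product states (qMPS), tree tensor networks (qTTN) and the multiscale entanglement renormalization ansatz (qMERA). They found that the gradient variance falls exponentially with the distance between the observable and the canonical centre, the first gate of the circuit. Barthel and Miao [4, 5] obtained the decay rates for Haar-random tensors of any bond dimension.

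These calculations average each gate independently. Uniform MPS and scale-invariant trees and MERA instead repeat the same gates at every step. In this article we determine how the influence of the centre decays in such networks. Table 1 gives an overview.

| Network and cost | Independent gates [3–5] | Shared gates |
|---|---|---|
| qMPS, site $i$ | exponentially small in $i$ | $\Theta(i^{-2(d-1)(\chi-1)}\ell_\chi(i))$ |
| qMPS circuit of [3], $X_N$ | $\frac14(\frac38)^{N-1}$ | $\sim \ln N/(16\pi^2N)$ |
| qTTN, outermost site | inverse power of $N$ | $\Theta(n^{-2(\chi-1)^2}\ell_\chi(n))$ |
| qTTN, sum over sites | inverse power of $N$ | $\Theta(N^2n^{-2\chi(\chi-1)})$ |
| qMERA, sum over sites | inverse power of $N$ | $\Omega(N^2n^{-2\chi^4})$ |

*Table 1: Gradient variance at the canonical centre for fixed dimensions. Here $n=\log_2N$, $\ell_2(x)=1$, and $\ell_\chi(x)=\log x$ for $\chi\ge3$.*

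It is known that sharing parameters can enlarge gradients. Volkoff and Coles [6] showed this for particular circuits, and Xing et al. [7] argue for polynomial scaling in recurrent circuits. Miao and Barthel [5] observed it numerically for tensors shared within a layer, and point out that an analysis requires higher Haar moments. These works do not determine the exponent for a shared Haar-random gate.

That exponent depends on how often a random channel has a small spectral gap. The gap theorems of [8, 9] concern large dimensions. In small dimensions, Svetlichnyy, Mittal and Kennedy [10, App. E] found numerically that small gaps are rare. To our knowledge the tail has not been determined before.

Our proof uses no moment calculations. We show that a small gap forces a family of almost invariant states, and then measure the set of gates that have such a family. The first step is a quantitative relative of the theory of peripheral spectra [11], quantum metastability [12, 13] and quantum Cheeger inequalities [14, 15]. We prove the form we need.

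Section 2 sets up the problem, Sec. 3 states the results and Sec. 4 discusses them. The proofs are in the appendices.

## 2 Background

### 2.1 Quantum tensor networks with shared gates

The canonical centre prepares the two-register state
$$|\psi(\theta)\rangle=U_0e^{-\mathrm i\theta G_0/2}|0\rangle .$$
Here $U_0$ is Haar random and independent of all other gates, and $G_0$ is a fixed Hermitian matrix of which $|0\rangle$ is not an eigenvector. We write $\partial$ for the derivative at $\theta=0$.

In the **qMPS** the two registers are a bond $\mathbb C^\chi$ and the first site $\mathbb C^d$. One Haar-random isometry $V:\mathbb C^\chi\to\mathbb C^\chi\otimes\mathbb C^d$ acts repeatedly on the bond and emits sites $2,3,\dots$. The bond evolves under the channel
$$\Phi(X)=\operatorname{tr}_2(VXV^\dagger)=\sum_{s=1}^dA_sXA_s^\dagger .$$

In the **qTTN** all registers have dimension $\chi$. In each of $n-1$ layers, the same Haar-random isometry $V:\mathbb C^\chi\to\mathbb C^\chi\otimes\mathbb C^\chi$ acts on every register, which gives $N=2^n$ sites. Let $\Phi_1$ and $\Phi_2$ be the channels to the two outputs of $V$, and let $\bar\Phi=(\Phi_1+\Phi_2)/2$.

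In the **qMERA** each such layer is followed by disentanglers on neighbouring outputs of different isometries, with periodic boundary conditions. All disentanglers equal one independent Haar-random $W\in U(\chi^2)$.

We fix a Hermitian single-site observable $h$ that is not a multiple of the identity. We write $h_i$ for its copy on site $i$ and $H=\sum_ih_i$. Constants in $O,\Omega,\Theta,\lesssim,\gtrsim$ may depend on $\chi,d,h$ and $G_0$.

### 2.2 Gradients at the canonical centre

Every gradient has the form $\operatorname{tr}(Z\Gamma)$, where $\Gamma=\partial|\psi\rangle\langle\psi|$ and $Z$ is the observable propagated back to the centre. The matrix $\Gamma$ is a Haar-random conjugate of a fixed nonzero traceless Hermitian matrix. By Schur's lemma,
$$\mathrm E_{U_0}\operatorname{tr}(Z\Gamma)=0,\qquad \mathrm E_{U_0}[\operatorname{tr}(Z\Gamma)^2]=c\,\|Z^\circ\|_2^2,\tag{1}$$
where $c>0$ and $Z^\circ$ is the traceless part of $Z$.

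### 2.3 Spectral gap

For a channel $\Psi$ on $\chi\times\chi$ matrices, let $\Psi^*$ be its dual and $\Psi^\circ$ its restriction to traceless matrices. The gap $\gamma(\Psi)$ is one minus the spectral radius of $\Psi^\circ$. With $q=\chi^2-1$ and the norm induced by the trace norm,
$$\|(\Psi^\circ)^r\|\le2^q(1-\gamma)^{\lfloor r/q\rfloor}.\tag{2}$$
Indeed, $S=(\Psi^\circ)^{\lfloor r/q\rfloor}$ is a contraction with spectral radius $s=(1-\gamma)^{\lfloor r/q\rfloor}$. The Cayley–Hamilton theorem gives $\|S^q\|\le\sum_{j\ge1}\binom qjs^j\le2^qs$. Sharper bounds of this type are in [16].

## 3 Results

Throughout, $\chi,d\ge2$ are fixed, $\ell_\chi$ is as in Table 1, and
$$\nu=2(d-1)(\chi-1),\qquad \mu=2\chi(\chi-1).$$

### 3.1 Quantum matrix product states

**Theorem 1.** *For the Haar-random channel $\Phi$ and $0<\varepsilon\le1/2$,*
$$\Pr[\gamma(\Phi)\le\varepsilon]\in\Theta\big(\varepsilon^{\nu}\,\ell_\chi(1/\varepsilon)\big).$$

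*Proof.* See App. B for the upper bound and App. C for the lower bound. ∎

In particular, the correlation length $-1/\ln(1-\gamma)$ of a random uniform MPS has a finite $p$-th moment, $p>0$, exactly when $p<\nu$. For $\chi=d=2$ it has finite mean and infinite variance.

The logarithm has a simple origin. A channel mixes slowly if it has two orthogonal states $a,b$ that each leak at rate $\varepsilon$. When $\chi\ge3$, the state $a$ may instead leak at a larger rate $\delta$ into intermediate states, which return quickly to $a$ and reach $b$ only at rate $\varepsilon/\delta$. Logarithmically many scales of $\delta$ turn out to be comparably likely.

**Theorem 2.** *For the shared-gate qMPS, as $i\to\infty$,*
$$\operatorname{Var}[\partial\langle h_i\rangle]\in\Theta\big(i^{-\nu}\ell_\chi(i)\big).$$
*For a sufficiently small constant $c>0$, the probability that $|\partial\langle h_i\rangle|\ge c$ has the same order.*

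*Proof.* See App. C. ∎

The same effect occurs in the qubit circuit of [3]. Its block $j$ applies $R_X$ and then $R_Z$ to each of the qubits $j$ and $j+1$, then a CNOT from $j$ to $j+1$, then $R_X$ and $R_Z$ to qubit $j$. Qubit $N$ receives a final $R_X$ and $R_Z$. Let $\partial_{1,1}$ be the derivative in the first angle on qubit 1.

**Theorem 3.** *In this circuit, let blocks $2,\dots,N-1$ share one set of angles. Let these angles, those of block 1 and the two final angles be independent and uniform on $[-\pi,\pi]$. Then*
$$\operatorname{Var}[\partial_{1,1}\langle X_N\rangle]=(1+o(1))\frac{\ln N}{16\pi^2N}.$$

*Proof.* See App. C. ∎

### 3.2 Quantum tree tensor networks

**Theorem 4.** *For the shared-gate qTTN on $N=2^n$ sites, as $n\to\infty$:*

1. $\operatorname{Var}[\partial\langle h_i\rangle]\in\Theta(n^{-2(\chi-1)^2}\ell_\chi(n))$ *for $i=1$ and $i=N$;*
2. $\operatorname{Var}[\partial\langle h_i\rangle]\in\Omega(n^{-\mu})$ *uniformly in $i$;*
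3. $\operatorname{Var}[\partial\langle H\rangle]\in\Theta(N^2n^{-\mu})$.

*Proof.* See App. D. ∎

For qubits the last variance is $\Theta(N^2/\log^4N)$, within a logarithmic power of the largest order possible. The lower bound comes from isometries that nearly copy two orthogonal states to both outputs. Such gates broadcast a change at the centre to all $N$ sites.

### 3.3 Quantum multiscale entanglement renormalization ansatz

**Theorem 5.** *For the shared-gate qMERA on $N=2^n$ sites, $\operatorname{Var}[\partial\langle h_i\rangle]\in\Omega(n^{-2\chi^4})$ uniformly in $i$, and $\operatorname{Var}[\partial\langle H\rangle]\in\Omega(N^2n^{-2\chi^4})$.*

*Proof.* See App. E. ∎

This excludes exponential decay in the depth. We do not claim that the exponent is sharp.

### 3.4 Cost of computing gradients

For the qMPS, Eq. (2) shows that $|\partial\langle h_i\rangle|\ge e^{-t}$ with $t\ge1$ forces $\gamma\lesssim t/i$. Theorem 1 therefore gives, for $1\le t\le i/2$,
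$$\Pr\big[|\partial\langle h_i\rangle|\ge e^{-t}\big]\lesssim(t/i)^\nu\ell_\chi(i/t).$$
Taking $t=\sqrt i$, the gradient is below $e^{-\sqrt i}$ with probability tending to one. It then lies below the resolution $M^{-1/2}$ of any polynomial number $M$ of samples, although its variance is only polynomially small. Classical contraction needs $O(i)$ arithmetic operations. The classical advantage described in [3] thus persists for typical shared gates, but the variance no longer reveals it.

## 4 Discussion

With independent gates, a long memory requires a separate rare event at every step. With a shared gate, one rare event suffices. This turns exponential decay of the variance into a power law in the distance, with the exponents found above. It also means that a sample of far fewer than $i^\nu/\ell_\chi(i)$ random qMPS will usually contain none of the order-one gradients of Theorem 2.

Our constants depend on the dimensions, and our derivatives are taken at the centre rather than in the shared gate. Matching upper bounds for general sites of the tree, and the exact qMERA exponent, remain open.

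## A Slowly mixing channels

In this appendix $\Psi$ is any channel on $\chi\times\chi$ matrices, with $\Psi^*(Y)=V^\dagger(Y\otimes1)V$ for an isometry $V$. We write $p(Y)$ for a noncommutative polynomial in $Y$ and $Y^\dagger$. Scalars stand for multiples of the identity.

**Lemma 1.** *Let $0<\varepsilon\le1/2$, $\|Y\|\le1$ and $\Psi^*(Y)=\lambda Y$, where $1-\varepsilon\le|\lambda|\le1$. Put $\omega=\lambda/|\lambda|$. If $\rho$ is a state with $\|\Psi(\rho)-\rho\|_1\le\varepsilon$, then*
$$\big\|\big[(p(Y)\otimes1)V-Vp(\omega Y)\big]\rho^{1/2}\big\|_2\le C\sqrt\varepsilon,\tag{3}$$
*where $C$ depends only on $\chi$ and on bounds for the degree and coefficients of $p$.*

*Proof.* It suffices to treat a word $w(Y)=y_1\cdots y_m$ with $y_j\in\{Y,Y^\dagger\}$. On $\mathbb C^{m+1}\otimes\mathbb C^\chi$ define
$$J(Y)=\sum_{j=1}^m\big(|j-1\rangle\langle j|\otimes y_j+|j\rangle\langle j-1|\otimes y_j^\dagger\big).$$
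This matrix is Hermitian with norm at most 2, and the $(0,m)$ block of $J(Y)^m$ is $w(Y)$. Moreover, $J(\omega Y)$ is conjugate to $J(Y)$ by a diagonal unitary on $\mathbb C^{m+1}$.

Extend $V$, $\rho$ and $\Psi(\rho)$ by the identity on $\mathbb C^{m+1}$. For real $|t|\le1/4$ put
$$B=(1-tJ(Y))\otimes1,\qquad B'=V^\dagger BV=1-tJ(\lambda Y),\qquad R(t)=B^{-1}V-VB'^{-1}.$$
Expanding gives the identity behind Choi's inequality [17],
$$R^\dagger BR=V^\dagger B^{-1}V-B'^{-1}.$$
Since $B\ge1/2$,
$$\tfrac12\|R(t)\rho^{1/2}\|_2^2\le\operatorname{tr}[\Psi(\rho)(1-tJ(Y))^{-1}]-\operatorname{tr}[\rho(1-tJ(\lambda Y))^{-1}].$$
Replacing $\Psi(\rho)$ by $\rho$ and $\lambda$ by $\omega$ changes the right side by $O(\varepsilon)$. The two traces then agree, because the diagonal unitary commutes with $\rho$. Thus $R(t)\rho^{1/2}=O(\sqrt\varepsilon)$ on $[-1/4,1/4]$.

The polynomial $D(t)=\det(1-tJ(Y))\det(1-tJ(\lambda Y))$ has bounded degree and coefficients, and $D(0)=1$. The product $D(t)R(t)\rho^{1/2}$ is a polynomial of bounded degree, so by interpolation its coefficients are $O(\sqrt\varepsilon)$. Multiplying by the power series of $1/D$, the coefficient of $t^m$ in $R(t)\rho^{1/2}$ is also $O(\sqrt\varepsilon)$. Its $(0,m)$ block is
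$$[(w(Y)\otimes1)V-Vw(\lambda Y)]\rho^{1/2}.$$
Finally, replace $\lambda$ by $\omega$ at cost $O(\varepsilon)$. ∎

**Lemma 2.** *There is $C=C(\chi)$ with the following property. If $\varepsilon>0$ and $\gamma(\Psi)\le\varepsilon$, then there are $k\ge2$ states $\rho_1,\dots,\rho_k$ with mutually orthogonal supports, and a permutation $\pi$, such that*
$$\Psi(\rho_c)\le C(\rho_{\pi(c)}+\varepsilon)\quad\text{for all }c.\tag{4}$$

*Proof.* Suppose that for every $n$ the statement with $C=n$ fails for some $(\Psi_n,\varepsilon_n)$. Any two orthogonal pure states satisfy (4) with $C=1/\varepsilon$, so $\varepsilon_n\to0$.

*Step 1: a limiting observable.* Let $\tau_n$ be a fixed state of $\Psi_n$. The space $\{Y:\operatorname{tr}\tau_nY=0\}$ is $\Psi_n^*$-invariant and dual to the traceless matrices. It therefore contains $Y_n$ with
$$\|Y_n\|=1,\qquad \Psi_n^*(Y_n)=\lambda_nY_n,\qquad |\lambda_n|\ge1-\varepsilon_n.$$
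Put $\omega_n=\lambda_n/|\lambda_n|$. Choose a unit vector $v_n$ with $\|Y_nv_n\|=1$, let $T=\lceil1/\varepsilon_n\rceil$, and set
$$\varrho_n=\frac12\tau_n+\frac1{2T}\sum_{t=0}^{T-1}\Psi_n^t(v_nv_n^\dagger).$$
Then $\|\Psi_n(\varrho_n)-\varrho_n\|_1\le\varepsilon_n$, so Lemma 1 applies. The Schwarz inequality $\Psi_n^{*t}(Y_n^\dagger Y_n)\ge|\lambda_n|^{2t}Y_n^\dagger Y_n$ gives $\operatorname{tr}\varrho_nY_n^\dagger Y_n\ge1/32$.

Pass to a subsequence along which $(Y_n,\omega_n,\tau_n,\varrho_n)\to(Y,\omega,\tau,\varrho)$. Let $\mathcal K$ be the span of the ranges of $w(Y)\varrho$ over all words $w$, including the empty word. It is invariant under $Y$ and $Y^\dagger$.

The restriction $Y|_{\mathcal K}$ is not scalar. Indeed, $\tau$ is supported in $\mathcal K$ and $\operatorname{tr}\tau Y=0$, so the scalar would be zero. This contradicts $\operatorname{tr}\varrho Y^\dagger Y>0$.

Taking the limit in (3) gives $\|p(Y)\varrho^{1/2}\|_2=\|p(\omega Y)\varrho^{1/2}\|_2$ for every $p$. Since $w(\omega Y)$ is a phase times $w(Y)$, applying this to the products $pw$ shows
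$$p(Y)|_{\mathcal K}=0\iff p(\omega Y)|_{\mathcal K}=0.\tag{5}$$

*Step 2: reduction to projections.* Fix finitely many words for which the ranges of $w(Y)\varrho$ span $\mathcal K$. Summing over them, put $\sigma_n=\sum_ww(Y_n)\varrho_nw(Y_n)^\dagger$. The limit of $\sigma_n$ has support $\mathcal K$.

Apply (3) to each $pw$, use $(A+E)(A+E)^\dagger\le2AA^\dagger+2EE^\dagger$, and trace out the environment. Using also $\Psi_n(\varrho_n)\le\varrho_n+\varepsilon_n$, we obtain
$$\Psi_n\big(p(\omega_nY_n)\sigma_np(\omega_nY_n)^\dagger\big)\le2p(Y_n)\sigma_np(Y_n)^\dagger+O(\varepsilon_n).\tag{6}$$

Call a sequence of polynomials *bounded* if its degrees and coefficients are bounded. It suffices to find $k\ge2$, a permutation $\pi$ and bounded sequences $p_{n,1},\dots,p_{n,k}$ such that, for large $n$:

* the $P_{n,c}=p_{n,c}(Y_n)$ are mutually orthogonal projections;
* each $P_{n,c}$ converges to an operator that is nonzero on $\mathcal K$;
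* $p_{n,\pi(c)}(\omega_nY_n)=P_{n,c}$.

The traces of $P_{n,c}\sigma_nP_{n,c}$ are then bounded above and away from zero. By (6), the normalized operators satisfy (4) with a constant independent of $n$, a contradiction.

*Step 3: the projections.* We use the following fact. If matrices $Z_n$ converge to $Z$ and $f$ is holomorphic near the spectrum of $Z$, then $f(Z_n)$ is given by a bounded sequence of polynomials in $Z_n$. To see this, write the resolvent in Cauchy's formula as the adjugate divided by the determinant, and expand the adjugate in powers of $Z_n$.

Suppose first that $Y^\dagger Y$ is not scalar on $\mathcal K$. Choose a number outside its spectrum that separates two eigenvalues of its restriction to $\mathcal K$. The spectral projections of $Y_n^\dagger Y_n$ above and below this number have the required properties, with $\pi$ the identity.

Otherwise $Y|_{\mathcal K}$ is a nonscalar multiple of a unitary. Its spectrum $\Sigma$ has at least two points, and (5) gives $\omega\Sigma=\Sigma$. For $z\in\Sigma$, let $E_z$ be the Riesz idempotent of $Y_n$ for the eigenvalues that tend to $z$.

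Apply the fact above to $Y_n\oplus\omega_nY_n$ and the indicator of a small disc about $z$. It gives bounded sequences $e_{n,z}$ with
$$e_{n,z}(Y_n)=E_z=e_{n,\omega z}(\omega_nY_n).$$
Put
$$E_\infty=1-\sum_{z\in\Sigma}E_z,\qquad G=\sum_{z\in\Sigma\cup\{\infty\}}E_z^\dagger E_z .$$
Then $G\ge1/(\chi+1)$ and $GE_z=E_z^\dagger G$. Hence the operators $P_{n,z}=G^{1/2}E_zG^{-1/2}$ are mutually orthogonal projections.

The matrix $G$ converges and is given by a bounded sequence of polynomials. Its value is unchanged by $Y_n\mapsto\omega_nY_n$, which only permutes its terms. The same therefore holds for $G^{\pm1/2}$. This gives bounded sequences $p_{n,z}$ satisfying the third property with $\pi(z)=\omega z$. In the limit, $G$ is invertible on $\mathcal K$ and each $E_z$ is nonzero on $\mathcal K$, which gives the second property. ∎

## B The probability of slow mixing

For $U\in U(\chi)$, write $V^U=(U^\dagger\otimes1)VU$ for the chain and $V^U=(U^\dagger\otimes U^\dagger)VU$ for the tree. These changes of basis preserve Haar measure and conjugate the channels by $U$. For any measurable set $\mathcal B$ of isometries, Fubini's theorem gives
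$$\Pr[V\in\mathcal B]=\mathrm E_V\,\mathrm{Haar}\{U:V^U\in\mathcal B\}.\tag{7}$$
We call $\{V:V^U\in\mathcal B\text{ for some }U\}$ the *orbit* of $\mathcal B$.

**Lemma 3.** *For $0<\varepsilon\le1/2$,*
$$\Pr[\gamma(\Phi)\le\varepsilon]\lesssim\varepsilon^\nu\ell_\chi(1/\varepsilon),\qquad\Pr[\gamma(\bar\Phi)\le\varepsilon]\lesssim\varepsilon^\mu.$$

*Proof.* Let $\Psi$ be $\Phi$ or $\bar\Phi$. We may assume that $\varepsilon$ is small. Put $L=\lfloor\log_2(1/(\chi\varepsilon))\rfloor$.

*Step 1: profiles.* Suppose $\gamma(\Psi)\le\varepsilon$. Take the states of Lemma 2 and a common orthonormal eigenbasis, forming the columns of $U$. If the $i$-th vector lies in the support of $\rho_c$, give it colour $c(i)=c$ and let $p_i$ be its eigenvalue. Give the remaining vectors colour 1 and $p_i=0$.

Let $x_i$ be the largest power of two not exceeding $\min(2^L,1+p_i/\varepsilon)$. Every colour has an index with $x_i=2^L$, because every state has an eigenvalue at least $1/\chi$. We call $(k,\pi,c(\cdot),x)$ a *profile*.

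Let $D_c$ be diagonal, with $i$-th entry $x_i$ if $c(i)=c$ and 1 otherwise. The matrices $\varepsilon UD_cU^\dagger$ and $\rho_c+\varepsilon$ bound each other up to constants. Since $\Psi(1)\le\chi$, there is a constant $K\ge1$ such that $V^U$ belongs to
$$\mathcal E_K=\{V:\Psi(D_c)\le KD_{\pi(c)}\text{ for all }c\}.$$
We bound the probability of the orbit of $\mathcal E_K$ for each profile, and then sum over profiles.

*Step 2: a fixed basis.* Relabel so that $x_1\ge\dots\ge x_\chi$, and put
$$b_{ji}=\min\big(1,(D_{\pi(c(i))})_{jj}/x_i\big).$$
On $\mathcal E_K$, the $i$-th column $v_i$ of $V$ lies in a centred polydisc $\mathcal P_i$. Its squared radius in coordinate $(j,s)$ is $2Kb_{ji}$ for the chain and $2K\min(b_{ji},b_{si})$ for the tree. This polydisc contains the ball of radius $x_i^{-1/2}$. It also contains $\mathcal P_{i'}$ whenever $i'<i$ has the same colour as $i$.

Condition on earlier columns lying in their polydiscs, and let $\mathcal F$ be their orthogonal complement. Then $v_i$ is uniform on the unit sphere of $\mathcal F$. Since $\mathcal P_i$ contains the cone from the origin over its intersection with that sphere, the conditional probability of $v_i\in\mathcal P_i$ is $O(\operatorname{vol}_{\mathcal F}(\mathcal P_i\cap\mathcal F))$.

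We estimate this section as in the Rogers–Shephard inequality [18]. For each $i'<i$, add to it a disc in $\mathbb Cv_{i'}$, of radius 1 if the colours of $i'$ and $i$ agree and $x_i^{-1/2}$ otherwise. Every summand lies in $\mathcal P_i$, so their orthogonal sum lies in $\chi\mathcal P_i$. Comparing volumes and multiplying over $i$ gives, for any fixed $K$,
$$\Pr[\mathcal E_K]\lesssim\prod_i\operatorname{vol}(\mathcal P_i)\prod_{\substack{i<j\\c(i)\ne c(j)}}\min(x_i,x_j).\tag{8}$$

*Step 3: all bases.* Define
$$a_{ij}=\begin{cases}\min(x_i,x_j)/\max(x_i,x_j),&c(i)=c(j),\\1/\max(x_i,x_j),&c(i)\ne c(j).\end{cases}$$
Consider the unitaries $e^A$ with $A$ anti-Hermitian and $|A_{ij}|^2\le\eta a_{ij}$, for a small constant $\eta$. The exponential map is a local diffeomorphism, so these unitaries have Haar measure $\gtrsim\prod_{i<j}a_{ij}$.

For every colour, $D_c^{-1/2}AD_c^{1/2}$ is bounded. Exponentiating gives $e^{\pm A}D_ce^{\mp A}\lesssim D_c$. Hence $V^U\in\mathcal E_K$ implies $V^{Ue^A}\in\mathcal E_{K'}$ for another constant $K'$. By (7),
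$$\Pr[\text{orbit of }\mathcal E_K]\lesssim\Pr[\mathcal E_{K'}]\prod_{i<j}a_{ij}^{-1}.\tag{9}$$

*Step 4: the exponent.* For $t=1,\dots,L$, call $i$ *active* if $x_i\ge2^t$. Let $n_c(t)\ge1$ count the active indices of colour $c$.

In (8) and (9) together, a pair of equal colour contributes $\max(x_i,x_j)/\min(x_i,x_j)$, and a pair of different colours contributes $x_ix_j$. The binary logarithm of the product over all pairs is $\sum_t\sum_cn_c(\chi-n_c)$.

At level $t$, an active column of colour $c$ loses a factor 2 in squared radius in $d(\chi-n_{\pi(c)})$ coordinates for the chain, and in $\chi^2-n_{\pi(c)}^2$ coordinates for the tree. Thus (9) is $O(2^{-\sum_tF(t)})$, where
$$F_{\rm chain}=\sum_cn_c\big[d(\chi-n_{\pi(c)})-(\chi-n_c)\big]\ge(d-1)\sum_cn_c(\chi-n_c),$$
$$F_{\rm tree}=\sum_cn_c\big[\chi^2-n_{\pi(c)}^2-(\chi-n_c)\big]\ge\sum_cn_c(\chi-n_c)(\chi+n_c-1).$$
Here we used Hölder's inequality in the form $\sum_cn_cn_{\pi(c)}^j\le\sum_cn_c^{j+1}$ for $j=1,2$.

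We have $k\ge2$ and $1\le n_c\le\chi-1$. Hence $F_{\rm chain}\ge\nu$, and equality requires $k=2$ and
$$(n_1,n_2)\in\{(1,1),(1,\chi-1),(\chi-1,1)\}.$$
Similarly $F_{\rm tree}\ge\mu$, and equality requires $k=2$ and $(n_1,n_2)=(1,1)$.

*Step 5: summing over profiles.* The active set shrinks as $t$ increases. Up to boundedly many choices, a profile is therefore determined by the lengths of the at most $\chi$ intervals on which this set is constant. These lengths sum to $L$.

Factor out $2^{-\nu L}$ for the chain and $2^{-\mu L}$ for the tree. An interval of length $l$ on which $F$ exceeds its minimum contributes a further factor at most $2^{-l}$, which is summable in $l$.

For the tree, and for the chain with $\chi=2$, at most one interval attains the minimum, and its length is fixed by the others. For the chain with $\chi\ge3$ at most two do, because $(1,\chi-1)$ and $(\chi-1,1)$ cannot both come from nested sets. Their lengths have at most $L$ possibilities once the others are fixed. This proves both bounds. ∎

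## C Quantum matrix product states

We begin with two observations that are also used in App. D.

**Local coordinates.** Let $V_0$ be an isometry with ordered columns $v_1,\dots,v_\chi$. For each $j$, let $\mathcal H_j$ be a subspace orthogonal to $v_1,\dots,v_j$. Let $\Xi(V)$ list the projections of the columns of $V$ onto the respective $\mathcal H_j$.

The map $\Xi$ is a submersion at $V_0$. Indeed, for arbitrary $z_j\in\mathcal H_j$, the columns
$$\dot v_j=z_j-\sum_{i<j}(z_i^\dagger v_j)v_i$$
satisfy $v_i^\dagger\dot v_j+\dot v_i^\dagger v_j=0$ and project to $z_j$. Consequently, for any fixed neighbourhood $\mathcal N$ of $V_0$ and all Borel sets $\mathcal A$ sufficiently close to zero,
$$\Pr[V\in\mathcal N,\ \Xi(V)\in\mathcal A]\gtrsim\operatorname{vol}(\mathcal A).\tag{10}$$

**Block equations.** Let $b$ be a unit vector. Decompose the Kraus operators of a channel, and a Hermitian $X=O(1)$, according to $b^\perp\oplus\mathbb Cb$:
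$$A_s=\begin{pmatrix}A_s'&u_s\\w_s^\dagger&\beta_s\end{pmatrix},\qquad X=\begin{pmatrix}X'&y\\y^\dagger&x\end{pmatrix}.$$
Suppose $u_s=O(\sqrt\varepsilon)$. Trace preservation gives $\sum_s\beta_sw_s=-\sum_sA_s'^\dagger u_s=O(\sqrt\varepsilon)$. With $T=\sum_s\bar\beta_sA_s'$, the output of the channel therefore has blocks
$$x_+=x+\sum_sw_s^\dagger X'w_s+O(\varepsilon+\sqrt\varepsilon\|y\|),\qquad y_+=Ty+\sum_sA_s'X'w_s+O(\sqrt\varepsilon).\tag{11}$$

For the qMPS put $h'=V^\dagger(1\otimes h)V$.

**Lemma 4.** *For small $\varepsilon$, the following holds with probability $\gtrsim\varepsilon^\nu\ell_\chi(1/\varepsilon)$. The channel $\Phi$ has a traceless Hermitian eigenvector $X=O(1)$ with real eigenvalue $1-O(\varepsilon)$ and $|\operatorname{tr}h'X|\gtrsim1$.*

*Proof. Step 1: a reference gate.* Choose an orthonormal basis $b,a,e_3,\dots,e_\chi$ of the bond space, and let $P$ project onto the span of the $e_j$. Choose orthonormal eigenvectors $\phi_a,\phi_b$ of $h$ with different eigenvalues. Let $S$ be the shift $e_\chi\mapsto\dots\mapsto e_3\mapsto a\mapsto0$, with $Sb=0$. Define the isometry
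$$V_0=aa^\dagger\otimes\phi_a+(bb^\dagger+S)\otimes\phi_b.$$
The $\chi$-th power of its channel is
$$X\mapsto\operatorname{tr}[(1-bb^\dagger)X]\,aa^\dagger+(b^\dagger Xb)\,bb^\dagger .$$
On traceless matrices the channel thus has the simple eigenvalue 1, with eigenvector $aa^\dagger-bb^\dagger$, and all other eigenvalues are zero.

For $V$ in a small neighbourhood $\mathcal N$ of $V_0$, there is therefore a real eigenvalue $\lambda$ near 1 with a traceless Hermitian eigenvector $X$ near $aa^\dagger-bb^\dagger$. By continuity, $|\operatorname{tr}h'X|\gtrsim1$.

*Step 2: a family of slow gates.* Put $Q=1-\phi_b\phi_b^\dagger$. Take the Kraus operators in an orthonormal basis beginning with $f_1=(\phi_a-\phi_b)/\sqrt2$ and $f_2=(\phi_a+\phi_b)/\sqrt2$.

For $\varepsilon^{1/2}\le\delta\le\varepsilon^{1/4}$ and a small constant $\eta$, let $\mathcal B_\delta$ consist of the $V\in\mathcal N$ satisfying
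$$\|((1-bb^\dagger)\otimes1)Vb\|^2\le\varepsilon,\qquad\|(b^\dagger\otimes Q)Va\|^2\le\varepsilon,$$
$$\|(P\otimes1)Va-\sqrt\delta\,e_3\otimes f_2\|\le\eta\sqrt\delta,\qquad\|(b^\dagger\otimes Q)Ve_j\|^2\le\varepsilon/\delta\quad(j\ge3).$$
The second line is omitted if $\chi=2$. Equation (10), with the columns ordered $b,a,e_3,\dots$, gives
$$\Pr[\mathcal B_\delta]\gtrsim\varepsilon^{d(\chi-1)}\,\varepsilon^{d-1}\,\delta^{d(\chi-2)}\,(\varepsilon/\delta)^{(d-1)(\chi-2)}=\varepsilon^{\nu+\chi-1}\delta^{\chi-2}.\tag{12}$$

We claim that $1-\lambda=O(\varepsilon)$ on $\mathcal B_\delta$. Orthogonality to $Vb$ controls the components of the other columns along $b\otimes\phi_b$. In the notation of (11), this gives
$$a^\dagger w_s=O(\sqrt\varepsilon),\qquad Pw_s=O(\sqrt{\varepsilon/\delta}).$$
Also $PA_s=PA_sP+O(\sqrt\delta)$, so
$$\lambda PX=\sum_s(PA_sP)(PX)A_s^\dagger+O(\sqrt\delta).$$
The linear map acting on $PX$ on the right is nilpotent at $V_0$. For small $\mathcal N$, its difference from $\lambda$ has a uniformly bounded inverse. Hence $PX=O(\sqrt\delta)$. It follows that
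$$\lambda PXP=\sum_s(PA_sP)(PXP)(PA_sP)^\dagger+O(\delta),$$
and the same argument gives $PXP=O(\delta)$.

These estimates imply $X'w_s=O(\sqrt\varepsilon)$ and $w_s^\dagger X'w_s=O(\varepsilon)$. At $V_0$, the operator $T=S|_{b^\perp}$ is nilpotent. The second equation of (11) therefore gives $y=O(\sqrt\varepsilon)$, and the first gives $(\lambda-1)x=O(\varepsilon)$. Since $x$ is near $-1$, the claim follows. By covariance, the conclusion of the lemma holds on the whole orbit of $\mathcal B_\delta$.

*Step 3: the size of one orbit.* At $V_0$, the matrix $A_1=(aa^\dagger-bb^\dagger-S)/\sqrt2$ has simple eigenvalues $\pm1/\sqrt2$, with eigenvectors $a$ and $b$.

On $\mathcal B_\delta$, a perturbation of $A_1$ of size $O(\sqrt\varepsilon)$ makes $b$ an exact eigenvector. One of size $O(\eta\sqrt\delta+\sqrt\varepsilon)$ does the same for $a$. Eigenlines of simple eigenvalues are locally Lipschitz in the matrix. Thus, if $V^U\in\mathcal B_\delta$, the lines of $Ub$ and $Ua$ lie within these respective distances of simple eigenlines of the Kraus operator $A_1$ of $V$. There are at most $\chi$ such eigenlines.

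For Haar-random $U$, the line of $Ub$ is uniform in a projective space of complex dimension $\chi-1$. Given this line, the line of $Ua$ is uniform in one of dimension $\chi-2$. For every $V$ we conclude that
$$\mathrm{Haar}\{U:V^U\in\mathcal B_\delta\}\lesssim\varepsilon^{\chi-1}\delta^{\chi-2}.$$
By (7) and (12), the orbit of $\mathcal B_\delta$ has probability $\gtrsim\varepsilon^\nu$. This settles the case $\chi=2$.

*Step 4: the logarithm.* Let $\chi\ge3$, and let $\delta$ range over the $\Theta(\log(1/\varepsilon))$ powers of $1/4$ in $[\varepsilon^{1/2},\varepsilon^{1/4}]$. The function $v\mapsto\|(1-vv^\dagger)A_2v\|$ is Lipschitz on lines. If $V^U\in\mathcal B_\delta$, its value at the eigenline near $Ua$ is
$$\sqrt\delta+O(\eta\sqrt\delta+\sqrt\varepsilon).$$
This lies in $[\sqrt\delta/2,2\sqrt\delta]$ for small $\eta$ and $\varepsilon$. Each eigenline can thus serve at most three values of $\delta$, so each $V$ belongs to at most $3\chi$ of the orbits. Their union has probability $\gtrsim\varepsilon^\nu\log(1/\varepsilon)$. ∎

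**Proof of Theorem 1.** Combine Lemmas 3 and 4, rescaling $\varepsilon$ by a constant in the latter. Monotonicity extends the lower bound to all $\varepsilon\le1/2$. ∎

**Proof of Theorem 2.** In (1) we have $Z=\Phi^{*(i-2)}(h')\otimes1$, so $\|Z^\circ\|_2\lesssim\|(\Phi^\circ)^{i-2}\|$. For $m\ge2$, Lemma 3 gives $\Pr[\gamma\le\varepsilon]\lesssim(\varepsilon+1/m)^\nu\ell_\chi(m)$ for all $\varepsilon>0$. Hence
$$\mathrm E(1-\gamma)^{2m}\le\int_0^\infty2me^{-2m\varepsilon}\Pr[\gamma\le\varepsilon]\,d\varepsilon\lesssim m^{-\nu}\ell_\chi(m).\tag{13}$$
With (2), this proves the upper bound on the variance.

Now take $\varepsilon=1/i$ in Lemma 4. On the resulting event,
$$|\operatorname{tr}[\Phi^{*(i-2)}(h')X]|=|\lambda^{i-2}\operatorname{tr}h'X|\gtrsim1,$$
so $\|Z^\circ\|_2\gtrsim1$. Equation (1) gives the lower bound on the variance.

The gradient is uniformly bounded. On this event it therefore exceeds a small constant in modulus with conditional probability bounded away from zero. Chebyshev's inequality gives the matching upper bound on the probability. ∎

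**Proof of Theorem 3.** Let $\alpha$ be the shared $R_X$ angle on the control before the CNOT, and let $\beta,\varphi$ be the shared angles on the target. Before the CNOT the target has Bloch vector
$$m=(\sin\beta\sin\varphi,\,-\sin\beta\cos\varphi,\,\cos\beta).$$
If the control has $\langle Z\rangle=z$, the target afterwards has Bloch vector $(m_x,zm_y,zm_z)$. At the next CNOT it therefore has $\langle Z\rangle=z\,\xi(m)$, where $\xi(m)=m_z\cos\alpha+m_y\sin\alpha$.

Let $m^{(1)}$ be the target vector of block 1. Let $u$ be the Bloch vector of $X_N$ propagated back through the two final rotations. With $k=N-3$,
$$\partial_{1,1}\langle X_N\rangle=-\sin\theta_{1,1}\;\xi(m^{(1)})\,\xi(m)^k\,(u_ym_y+u_zm_z).$$
This has mean zero. Put $R^2=m_y^2+m_z^2=1-\sin^2\beta\sin^2\varphi$. Averaging over the unshared angles gives
$$\operatorname{Var}=\tfrac1{32}\,\mathrm E\big[(1+\cos^2\alpha)R^2\xi(m)^{2k}\big].$$
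Write $\xi(m)=R\cos(\alpha-\alpha_0)$, where $R\cos\alpha_0=\cos\beta$, and let $c_k=\binom{2k}k4^{-k}\sim(\pi k)^{-1/2}$. Averaging over $\alpha$ gives
$$\operatorname{Var}=\frac{c_k}{32}\mathrm E\Big[R^{2k+2}\Big(\frac32+\frac{k\cos2\alpha_0}{2(k+1)}\Big)\Big]=\frac{c_k}{32}\mathrm E\big[R^{2k}\big(2+O(k^{-1}+\sin^2\beta)\big)\big].$$

Fix $s=|\sin\beta|$. By Laplace's method, $\mathrm E_\varphi R^{2k}$ is $O(\min(1,1/(s\sqrt k)))$, and it is asymptotic to $1/(s\sqrt{\pi k})$ uniformly as $s\sqrt k\to\infty$. The density of $s$ is $2/(\pi\sqrt{1-s^2})$. Integrating over $s$ gives
$$\mathrm ER^{2k}\sim\frac{\ln k}{\pi^{3/2}\sqrt k},\qquad\mathrm E[s^2R^{2k}]=O(k^{-1/2}).$$
Substitution proves the theorem. ∎

## D Quantum tree tensor networks

Put $m=n-1$. Site $i$ is reached from one register of the centre by a product $\Phi_{(i)}$ of $m$ channels from $\{\Phi_1,\Phi_2\}$. Over either half of the tree, these products sum to $2^m\bar\Phi^m$.

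Apply (1). By invariance under $V\mapsto V^U$, we may replace $h$ by an independent Haar-random conjugate. A second application of Schur's lemma, and equivalence of norms, give
$$\operatorname{Var}[\partial\langle h_i\rangle]\in\Theta\big(\mathrm E\|\Phi_{(i)}^\circ\|^2\big),\qquad\operatorname{Var}[\partial\langle H\rangle]\in\Theta\big(N^2\,\mathrm E\|(\bar\Phi^\circ)^m\|^2\big).\tag{14}$$

**Lemma 5.** *With probability $\gtrsim m^{-\mu}$ there are orthonormal vectors $a,b$ such that, for every site $i$,*
$$a^\dagger\,\Phi_{(i)}(aa^\dagger-bb^\dagger)\,a\ge\tfrac12.$$

*Proof.* Let $V_0e_j=e_j\otimes e_j$ in an orthonormal basis, and put $a=e_1$, $b=e_2$. Let $\mathcal B$ consist of the $V$ in a small neighbourhood $\mathcal N$ of $V_0$ for which both of the following have norm at most $\sqrt\varepsilon$:

* the component of $Va$ orthogonal to $a\otimes a$;
* the component of $Vb$ orthogonal to $a\otimes a$ and $b\otimes b$.

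By (10), $\Pr[\mathcal B]\gtrsim\varepsilon^{2\chi^2-3}$. Since $Va\perp Vb$, for both $v\in\{a,b\}$ the vector $Vv$ is within $O(\sqrt\varepsilon)$ of a phase times $v\otimes v$.

*The orbit.* Suppose that $V$ and $V^U$ both belong to $\mathcal B$, and write $Uv=cv+z$ with $z\perp v$. Then $VUv$ is within $O(\sqrt\varepsilon)$ of a phase times $Uv\otimes Uv$. Apply $(1-vv^\dagger)\otimes v^\dagger$ to this relation. This map annihilates the range of $V_0$, so for small $\mathcal N$,
$$|c|\,\|z\|\le\tfrac12\|z\|+O(\sqrt\varepsilon).$$
Thus $|c|\ge3/4$ implies $z=O(\sqrt\varepsilon)$.

Cover projective space by finitely many sets within which all overlaps are at least $3/4$. For any fixed $V$, the lines $Uv$ with $V^U\in\mathcal B$ then lie in boundedly many sets of diameter $O(\sqrt\varepsilon)$. Applying this to $v=a$ and $v=b$ gives
$$\mathrm{Haar}\{U:V^U\in\mathcal B\}\lesssim\varepsilon^{\chi-1}\varepsilon^{\chi-2}.$$
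By (7), the orbit of $\mathcal B$ has probability $\gtrsim\varepsilon^{2\chi^2-2\chi}=\varepsilon^\mu$.

*The dynamics.* Let $V\in\mathcal B$, and evolve $bb^\dagger$ through any $m$ channels from $\{\Phi_1,\Phi_2\}$. Use (11) at each step. For both channels $T$ vanishes at $V_0$, so we may assume $\|T\|\le1/2$.

Put $g_t=\sum_sw_s^\dagger X_t'w_s\ge0$ and $g=\sum_{t<m}g_t$. Since $0\le X_t'\le1$, we have $\|X_t'w_s\|^2\le g_t$. Hence
$$\|y_{t+1}\|\le\tfrac12\|y_t\|+O(\sqrt{g_t+\varepsilon}),\qquad y_0=0.$$
Summing and using the Cauchy–Schwarz inequality gives $\sum_{t<m}\|y_t\|\lesssim\sqrt{m(g+m\varepsilon)}$. The first equation of (11) now yields
$$x_m\ge1+g-O\big(m\varepsilon+\sqrt{m\varepsilon(g+m\varepsilon)}\big)\ge1-O(m\varepsilon).$$
The same holds with $a$ in place of $b$. Choose $\varepsilon=c'/m$ with $c'$ so small that both survival probabilities are at least $3/4$. The required inequality follows on $\mathcal B$, and by covariance on its orbit. ∎

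**Proof of Theorem 4.** For the outermost sites, $\Phi_{(i)}$ is $\Phi_1^m$ or $\Phi_2^m$. Each of $\Phi_1,\Phi_2$ has the distribution of the qMPS channel with $d=\chi$. Part 1 follows from (14), using (2) and (13) for the upper bound and Lemma 4 with $\varepsilon=1/m$ for the lower bound.

Lemma 5 and (14) give part 2. Averaging the inequality of Lemma 5 over sites gives the same inequality for $\bar\Phi^m$, and hence the lower bound in part 3. The upper bound follows from (2) and the second estimate of Lemma 3, integrated as in (13). ∎

## E Quantum multiscale entanglement renormalization ansatz

**Proof of Theorem 5.** Write $V=U_1(1\otimes|0\rangle)$ with $U_1$ Haar random in $U(\chi^2)$, and fix the centre. The causal cone of a site contains boundedly many gates per layer [19]. Either gradient is therefore a polynomial $f$ of degree $D=O(n)$ in the entries of $U_1,W$ and their conjugates.

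Consider a curve $(U_1e^{\mathrm itK_1},We^{\mathrm itK_2})$, with $K_1,K_2$ Hermitian of norm at most 1. Along it, $f$ is a finite exponential sum with real frequencies in $[-D,D]$. Bernstein's inequality [20] states that the derivative of such a sum is bounded by $D$ times its supremum on $\mathbb R$.

Thus $|f|\ge\frac12\max|f|$ on a ball of radius $\Omega(1/D)$ about a maximizer. The group $U(\chi^2)\times U(\chi^2)$ has real dimension $2\chi^4$, so
$$\mathrm E_{U_1,W}f^2\gtrsim n^{-2\chi^4}\max|f|^2.$$

To bound the maximum from below, take $W=1$ and let $V$ copy an eigenbasis of $h$. The cost $h_i$ then propagates back to $h\otimes1$ or $1\otimes h$, and $H$ propagates back to $\frac N2(h\otimes1+1\otimes h)$. Averaging over the centre with (1) proves both claims. ∎
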